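# Catching a Change-Point in Real Time: The Asymptotic Maximin Success Probability for an Ergodic Burst after an Arbitrary History

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of observations switches repeatedly between two known, equivalent laws with an integrable log-likelihood ratio. An observer may raise one alarm, and succeeds only if it falls on one of the first $\xi$ samples of a transient change. After an arbitrary history of transients, a stationary ergodic burst of transients begins at an unknown time at most $n$, and the alarm is due within $c\log n$ samples. We determine the limit of the maximin success probability for all but countably many $c$. It is the inverse, at $1/c$, of a divergence rate between the burst and the schedules on which no Bayesian observer ever becomes confident. For each target confidence, one randomized rule attains this rate for all burst laws at once, up to an arbitrarily small loss of confidence. The matching upper bound assumes that durations are restricted only from above, together with one of three conditions, such as a bounded likelihood ratio. In two basic models we also solve the problem for histories that react to the data. There the rate has a one-step formula and can be strictly smaller. For bounded likelihood ratios and unrestricted non-random schedules in which every changed sample counts, the limit is explicit and equals the limit attainable in hindsight.

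## I. Introduction

In many monitoring tasks an alarm is useful only if the change is present when the alarm is raised. A radio that transmits in a vacant slot needs that very slot to be vacant. Evidence that vacancies occurred recently is not enough. Classical change-point detection does not face this difficulty, because its change is permanent.

Heydari and Tajer [1] posed the problem for a sequence with many transient changes at unknown, non-random times. Their aim is to stop once the observer is confident that the current sample is a change-point. Following the probability-maximizing approach of [3], [4], they score a rule by a sum of conditional stopping probabilities and constrain the average run length when nothing changes. Their rules discard the data preceding the latest transient, and their solution is the Shewhart test. The recent work [2] allows a window of $\xi$ samples after each onset and finds the optimal rule for a survival-weighted version of the score.

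Neither the score nor the run-length constraint controls the probability that the alarm is right. This paper studies that probability itself. We ask how large it can be made, and how long a burst of changes must last, when nothing is assumed about the changes that came before. The results are as follows.

1. Confidence $\beta$ requires a burst of length $(\log n)/K(\beta)$ to first order, for a divergence rate $K(\beta)$ defined in Section III. This holds for every stationary ergodic burst law, under Assumption A below (Theorems 1 and 2).
2. The optimal rule needs neither the burst law nor $n$. Given a long enough burst, it approaches the confidence of a Bayesian observer who knows both the law and the starting time (Theorems 2 and 3).
3. Histories that react to the data can strictly lower the limiting success probability. This already happens in the model of [1] with unit duration (Theorem 3).
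4. For a bounded likelihood ratio and unrestricted non-random schedules in which every changed sample counts, the limit has a closed form, and deciding in real time costs nothing asymptotically (Theorem 4).

Logarithmic thresholds for *detecting* a transient change on a clean background appear in [6]. Unknown durations are treated in [7], and a confusing change with its own distribution in [8]. The window selection and change of measure in our upper bound go back to Lai [9]. The additional ingredient here is the history: it imitates the burst as closely as possible while making every alarm unreliable.

The closest ideas behind our rule come from other problems. Letting the probability of a single irreversible action depend on an accumulated credit goes back to the Big Match [10]. Drucker [11] makes one high-confidence prediction about an adversarial, noiselessly observed binary sequence. Lyu and Xu [12] study a selection judged by a value that an adaptive opponent sets after the last observation. They control its error through a capped likelihood ratio and obtain minimax optimality up to logarithmic factors. Our accounting resembles alpha-investing [13], and our recursion is of Shiryaev–Roberts type, as in e-detectors [14]. The payoff comes from a reverse information projection [15], [16]; see [17] for sharp detection rates based on growth rates in i.i.d. models. What we add is a duality that pairs this payoff with a schedule of alarm probabilities, together with the sharp limits that result.

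Section II gives the model and the two criteria. Section III proves the upper bounds, constructs the rule, establishes its optimality and evaluates the rates. Section IV contains a numerical example, and Section V concludes.

## II. Model and Formulation

### A. Data Model

Let $F_0\neq F_1$ be equivalent laws with densities $f_0,f_1$. Put $\ell=f_1/f_0$ and $M=\operatorname{ess\,sup}\ell\in(1,\infty]$. Throughout, we assume
$$\int|\log \ell|\,(f_0+f_1)<\infty .$$

A *schedule* is a binary sequence $\theta=(\theta_t)_{t\ge1}$. Its maximal runs of ones are the *transients*, and their first instants are the *change-points*. Every transient lasts at most $T$ samples, where $1\le T\le\infty$. Given $\theta_t$ and the past, the observation $X_t$ has law $F_{\theta_t}$. We write $\ell_t=\ell(X_t)$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$, and we write $\mathbb P_\infty$ for the law under $\theta\equiv0$.

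A schedule is *non-adaptive* if it is fixed, or drawn at random, before sampling starts. It is *adaptive* if $\theta_t$ may be drawn after seeing $(\theta_s,X_s)_{s<t}$.

Fix $1\le\xi\le T$. The set $\mathcal H$ of *hits* consists of the first $\xi$ instants of each transient, or all of its instants if it is shorter. Put $h=0$ if $\xi=T$, and $h=\xi$ otherwise. For $t>h$, the event $t\in\mathcal H$ is determined by $\theta_{t-h},\dots,\theta_t$.

Two cases are called the *basic models*:

- $T=\xi=1$, which is the model of [1] with unit duration.
- $T=\xi=\infty$, in which the schedule is unrestricted and every changed sample is a hit.

The upper bound uses the following condition. The construction of the rule does not.

**Assumption A.** At least one of the following holds: (A1) $\xi=T$; (A2) $M<\infty$; (A3) $T<\infty$ and $\log\ell$ is essentially unbounded both above and below.

Let $\Theta_k$ be the set of admissible binary words of length $k$. The hits of a word are those of a schedule that begins with it. A word $z\in\Theta_k$ and a law $q$ on $\Theta_k$ induce measures $\mathbb P_z$ and $\mathbb P_q$. The likelihood ratio of $X_1,\dots,X_k$ under $\mathbb P_q$ against $\mathbb P_\infty$ is
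$$L_q=\sum_z q(z)\prod_{t\le k}\ell_t^{z_t}.$$
For $p,r\in[0,1]$, put
$$f_p=(1-p)f_0+pf_1,\qquad d(p,r)=\int f_p\log\frac{f_p}{f_r},\qquad \pi(p,\ell)=\frac{p\ell}{1-p+p\ell}.$$
The bounds
$$|\log L_q|\le\sum_{t\le k}|\log\ell_t|,\qquad |\log (f_p/f_r)|\le|\log\ell| \tag{1}$$
justify dominated convergence for the log-likelihoods below. In particular, $d$ is continuous on $[0,1]^2$.

### B. Problem Formulation

A *rule* is a possibly infinite stopping time $\tau$ for $\mathcal F_t\vee\sigma(U)$. Here $U$ is uniform on $(0,1)$ and independent of the schedule and the data.

Let $Q$ be a stationary ergodic law on admissible schedules. A *scenario* consists of a time $\nu\in\{1,\dots,n\}$ and a history $\theta_1,\dots,\theta_\nu$ with $\theta_\nu=0$. The history is followed by a *burst* $(\theta_{\nu+t})_{t\ge1}\sim Q$, independent of everything up to time $\nu$. Fix $c>0$, put $m=\lceil c\log n\rceil$, and define
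$$\mathcal L_{\rm P}(\tau)=\inf_{\nu\le n}\ \inf_{\text{non-random histories}}\mathbb P(\tau\le\nu+m,\ \tau\in\mathcal H),$$
$$\mathcal L_{\rm L}(\tau)=\inf_{\nu\le n}\ \inf_{\text{adaptive histories}}\mathbb P(\tau\le\nu+m,\ \tau\in\mathcal H).$$
A hit within the history counts as a success, since any change-point is an acceptable target. The subscripts follow [5], where Pollak's criterion corresponds to change mechanisms that ignore the data and Lorden's to mechanisms that may use them.

We study the maximin values
$$V_{\rm P}(n)=\sup_\tau\mathcal L_{\rm P}(\tau),\qquad V_{\rm L}(n)=\sup_\tau\mathcal L_{\rm L}(\tau).$$
No false-alarm constraint is imposed. Our rules have $\mathbb E_\infty\tau=\infty$, so adding a run-length constraint would not change the limits.

Shewhart tests fail under these criteria, whatever their threshold. Let $\phi_i$ be the alarm probability per sample under $F_i$. With $\nu=n$ and an all-zero history, the success probability is at most $(1-\phi_0)^n m\phi_1$. This tends to zero if $\phi_0\ge n^{-1/2}$. Otherwise it tends to zero because
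$$\phi_1\le n^{-1/4}+F_1(\log\ell>\tfrac14\log n)=o(1/\log n).$$

## III. Quickest Search Rules

Fix a confidence level $\beta\in(0,1)$. A law $q$ on $\Theta_k$ is a *decoy* if
$$\mathbb P_q(t\in\mathcal H\mid\mathcal F_t)\le\beta\quad\text{a.s.},\qquad h<t\le k. \tag{2}$$
After clearing denominators, (2) is linear in $q$. Hence the set $\mathcal N_k$ of decoys is compact and convex. It contains the point mass $q_\circ$ at the zero word. With $Q_k$ the law of the first $k$ symbols under $Q$, define
$$K_{\rm P}(\beta)=\sup_{k\ge1}\ \frac1k\min_{q\in\mathcal N_k}\mathbb E_Q\log\frac{L_{Q_k}}{L_q}. \tag{3}$$

Next, extend $(\theta,X)$ under $Q$ to a two-sided stationary process. Put
$$p_t=\mathbb P_Q(\theta_t=1\mid\mathcal F_{t-1}),\qquad \bar p_t=\mathbb P_Q(\theta_t=1\mid X_s,\ -\infty<s<t),\qquad \bar p=\bar p_0,$$
and define
$$u=\frac{\beta}{\beta+(1-\beta)M},\qquad K_{\rm L}(\beta)=\mathbb E_Q\,d(\bar p,\bar p\wedge u). \tag{4}$$
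Thus $\pi(u,M)=\beta$ if $M<\infty$, and $u=0$ if $M=\infty$. Both rates are nonincreasing in $\beta$. We write $\bar D=\mathbb E_Q\,d(\bar p,0)$ for the divergence rate of the burst from the no-change law.

### A. Upper Bounds on the Objective Functions

We begin with a Shannon–McMillan–Breiman statement (cf. [18]).

**Lemma 1.** For every $w\in[0,1]$, in $L^1(\mathbb P_Q)$,
$$\frac1m\sum_{t\le m}\log\frac{f_{p_t}(X_t)}{f_{p_t\wedge w}(X_t)}\longrightarrow\mathbb E_Q\,d(\bar p,\bar p\wedge w).$$
In particular, $m^{-1}\log L_{Q_m}\to\bar D$ in $L^1(\mathbb P_Q)$.

*Proof.* Replace $p_t$ by $\bar p_t$ in the $t$-th term. By stationarity, martingale convergence and (1), the $L^1$ error tends to zero as $t\to\infty$. The process $(\theta,X)$ is ergodic, being a factor of the product of $Q$ with an i.i.d. process. Birkhoff's theorem therefore applies to the new terms. Their mean is as stated, because $X_0$ has conditional density $f_{\bar p}$ given the past. The last claim is the case $w=0$. ∎

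**Theorem 1 (Upper Bound).**

(a) Under Assumption A, if $cK_{\rm P}(\beta)<1$, then $\limsup_n V_{\rm P}(n)\le\beta$.

(b) In the basic models, if $cK_{\rm L}(\beta)<1$, then $\limsup_n V_{\rm L}(n)\le\beta$.

*Proof.* **Step 1: reduction to one window.** Suppose that for each $m$ there is a mechanism $R_m$ that generates an admissible word of length $m$, with observation likelihood ratio $L_{R_m}$. Suppose that, for some $0<\rho<1/c$,
$$\mathbb P_{R_m}(t\in\mathcal H\mid\mathcal F_t)\le\beta\quad(1\le t\le m), \tag{5}$$
$$\mathbb P_Q(L_{Q_m}>e^{\rho m}L_{R_m})\to0. \tag{6}$$

Put $J=\lfloor n/(m+1)\rfloor$. For $j\le J$, put $\nu_j=1+(j-1)(m+1)$ and $W_j=\{\nu_j+1,\dots,\nu_j+m\}$. Let $B$ run independent copies of $R_m$ on these windows and put zeros elsewhere. By (5), every rule satisfies $\mathbb P_B(\tau\in\mathcal H)\le\beta$. Moreover, some $j$ has $\mathbb P_B(\tau\in W_j)\le1/J$.

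Use $B$ as the history up to $\nu=\nu_j$, and then start the burst. Success by time $\nu$ has probability at most $\beta$. The data up to time $\nu+m$ have density $L_{Q_m}/L_{R_m}$, evaluated on $W_j$, with respect to $\mathbb P_B$. Therefore
$$\mathbb P(\tau\in W_j)\le e^{\rho m}/J+\mathbb P_Q(L_{Q_m}>e^{\rho m}L_{R_m})\to0, \tag{7}$$
uniformly in $\tau$. This bounds $V_{\rm L}$. If $R_m$ is non-adaptive, the history is a mixture of non-random ones, so the same bound holds for $V_{\rm P}$.

**Step 2: the mechanism for (a).** Let $q$ attain the minimum in (3) for length $k$. We claim that some law $q'$ satisfies (2) for *all* $1\le t\le k$, and also
$$\mathbb E_Q\log L_{q'}\ge\mathbb E_Q\log L_q-C, \tag{8}$$
where $C$ does not depend on $k$.

Under (A1), take $q'=q$.

Under (A2), take $q'=(1-\varepsilon)q_\circ+\varepsilon q$, where $0<\varepsilon M^h/(1-\varepsilon)\le\beta$. For $t\le h$, the posterior probability of a nonzero word is then at most $\beta$. For $t>h$, use the convexity of $\mathcal N_k$. Inequality (8) holds with $C=\log(1/\varepsilon)$.

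Under (A3), suppose that a word $z$ with $q(z)>0$ has a hit at some $t>h$. Consider the event that, for all $s\le t$, $\ell_s$ is very large when $z_s=1$ and very small when $z_s=0$. This event has positive probability. On it, the posterior probability of the prefix $z_1\cdots z_t$ exceeds $\beta$, which contradicts (2). Hence all words in the support of $q$ vanish after time $h+T$, and
$$\mathbb E_Q\log L_q\le(h+T)\,\mathbb E_Q|\log\ell_1|. \tag{9}$$
So we may take $q'=q_\circ$. This proves the claim.

Now choose an offset uniformly from $\{0,\dots,k\}$. Starting after that many zeros, place independent $q'$-words separated by single zeros for as long as they fit, and finish with zeros. Call this mechanism $R_m$. Property (5) holds given the offset, and hence unconditionally.

Each starting position $s\le m-k+1$ belongs to exactly one offset. By Jensen's inequality,
$$\log L_{R_m}\ge\frac1{k+1}\sum_{s=1}^{m-k+1}\log L_{q'}(X_s,\dots,X_{s+k-1}).$$
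Birkhoff's theorem, (8) and (3) then give, $\mathbb P_Q$-a.s.,
$$\liminf_m\frac1m\log L_{R_m}\ge\frac{\mathbb E_Q\log L_{Q_k}-kK_{\rm P}(\beta)-C}{k+1}.$$
By Lemma 1, the right side tends to $\bar D-K_{\rm P}(\beta)$ as $k\to\infty$. Choose $\rho\in(K_{\rm P}(\beta),1/c)$ and then $k$ large. A second use of Lemma 1 gives (6).

**Step 3: the mechanism for (b).** Regard $p_t$ as a function of the data. We construct an adaptive mechanism with
$$\mathbb P_{R_m}(\theta_t=1\mid\mathcal F_{t-1})=p_t\wedge u. \tag{10}$$
If $T=\infty$, or if $t=1$, simply set $\theta_t=1$ with this probability. If $T=1$ and $t\ge2$, then $Q$ has no adjacent ones, so
$$p_t\le1-\pi(p_{t-1},\ell_{t-1})\le1-\pi(p_{t-1}\wedge u,\ell_{t-1}).$$
In that case set $\theta_t=0$ when $\theta_{t-1}=1$. When $\theta_{t-1}=0$, set $\theta_t=1$ with probability
$$\frac{p_t\wedge u}{1-\pi(p_{t-1}\wedge u,\ell_{t-1})}\le1 .$$
Induction on $t$ gives (10).

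The posterior probability of a hit is $\pi(p_t\wedge u,\ell_t)\le\beta$, which is (5). Lemma 1 with $w=u$ gives (6) for any $\rho\in(K_{\rm L}(\beta),1/c)$. ∎

### B. Stake Test

Thresholding accumulated evidence can be unreliable, because the changes may cease just as the threshold is reached. Our test instead releases its stopping probability gradually, in proportion to the capital staked on a bet. The bet can gain in expectation only to the extent that the released probability falls on hits.

A *bet* has a block length $k\ge1$, a memory $g\ge0$, a constant $\lambda>0$, a payoff $Z>0$ with $\log Z$ bounded, and weights $\sigma_1,\dots,\sigma_k\ge0$. The payoff is a function of $X_{1-g},\dots,X_k$. The weight $\sigma_t$ is a function of $X_{1-g},\dots,X_t$. The weights vanish for $t\le h$ and sum to at most one. We require, for some $\sigma_*>0$, every $z\in\Theta_k$ and every value of the $g$ earlier samples,
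$$\mathbb E_zZ\le1+\lambda\,\mathbb E_z\sum_t\sigma_t\big(\mathbf 1\{t\in\mathcal H\}-\beta\big), \tag{11}$$
$$\mathbb E_z\sum_t\sigma_t\ge\sigma_*. \tag{12}$$

Fix $\alpha\in(0,1)$ and a countable list of bets. A bet of block length $k$ is run in $k$ *accounts*. Each account applies the bet to consecutive blocks of length $k$, and the first blocks of these accounts start at times $g+1,\dots,g+k$.

Give the accounts weights $w_j>0$ that sum to one. Let $e_i$ be proportional to $1/(i\log^2(i+1))$, with $\sum_{i\ge1}e_i=1$. The *stake* of account $j$ in its $i$-th block is
$$S_{j,i}=\min\{\alpha w_j,\ S_{j,i-1}Z_{j,i-1}+\lambda_j\beta\alpha w_je_i\}, \tag{13}$$
where $Z_{j,i}$ is the payoff of that block and $S_{j,0}Z_{j,0}=0$.

At time $t$, each account releases its current stake multiplied by its current weight. Let $a_t$ be the total released at time $t$, and put $A_t=a_1+\dots+a_t$. The *stake test* is
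$$\tau=\inf\{t:A_t\ge U\}.$$

**Shewhart bets.** When $\xi=T$, there are explicit bets with $k=1$. For a threshold $0<y<M$, put
$$\phi_i=F_i(\ell>y),\qquad G=\beta\phi_0+(1-\beta)\phi_1,\qquad v=\frac{\beta\phi_0}{G},\qquad I_v=\int\frac{(f_1-f_0)^2}{f_v}.$$
Then $0<v<1$ and $0<I_v<\infty$. Since $y<\phi_1/\phi_0\le M$, we have $v\to u$ as $y\uparrow M$.

Let $\hat p$ be any function of the previous $g$ samples with values in $[v+\varepsilon,1-\varepsilon]$, where $\varepsilon>0$. Set
$$Z=\frac{f_{\hat p}(X_1)}{f_v(X_1)},\qquad\sigma_1=(\hat p-v)\mathbf 1\{\ell_1>y\},\qquad\lambda=\frac{I_v}{G}. \tag{14}$$
For $z\in\{0,1\}$, both sides of (11) equal $1+(\hat p-v)(z-v)I_v$. Condition (12) is clear, and $\varepsilon\le Z\le1/v$. With this single bet, the test accepts Shewhart alarms at random, at a rate governed by a capped Shiryaev–Roberts statistic.

### C. Optimality of the Stake Test

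We show that the test is reliable, that it stops once any bet has grown enough, and that some bet grows at the optimal rate. Call a schedule *covered* if it is non-adaptive, or if it is adaptive and every listed bet has $k=1$.

**Lemma 2 (Reliability).** The stake test satisfies $\mathbb P_\infty(\tau<\infty)\le\alpha$. Under every covered schedule,
$$\mathbb P(\tau\in\mathcal H)\ge\beta\,\mathbb P(\tau<\infty)-\alpha .$$
In particular, $\mathbb P(\tau<\infty,\ \tau\notin\mathcal H)\le1-\beta+\alpha$.

*Proof.* Call a block *live* if $A<1$ just before it starts. Let $a_t'$ be the part of $a_t$ released by live blocks. Given the schedule and the data, the probability of $\tau=t$ is
$$a_t''=A_t\wedge1-A_{t-1}\wedge1.$$
Let $t^*$ be the first time that $A_t\ge1$. Then $a''_t\le a'_t$, with equality for $t<t^*$. From time $t^*$ on, only blocks containing $t^*$ contribute to $a'$, and their stakes sum to at most $\alpha$. Hence
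$$\sum_ta_t'\le1+\alpha,\qquad\sum_t(a_t'-a_t'')\le\alpha. \tag{15}$$

Fix an account and drop its index. Let $\chi_i$ indicate that block $i$ is live, and let $\Gamma_i$ be the sum of $\sigma_t(\mathbf 1\{t\in\mathcal H\}-\beta)$ over that block. Both $\chi_i$ and $S_i$ are known before the block starts, and $\chi_{i+1}\le\chi_i$.

Condition on the past and on the word in block $i$. Because the schedule is covered, the observations in the block have the law used in (11). Because the first $h$ weights vanish, the relevant hits are determined by this word. Thus (11) and (13) give
$$\mathbb E[\chi_{i+1}S_{i+1}]\le\mathbb E[\chi_iS_i]+\lambda\,\mathbb E[\chi_iS_i\Gamma_i]+\lambda\beta\alpha we_{i+1}.$$
Also $S_1\le\lambda\beta\alpha we_1$. Sum over $i$, use the nonnegativity of the stakes, divide by $\lambda$, and sum over the accounts. The first bound in (15) justifies the limits. We obtain
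$$\mathbb E\sum_ta_t'\big(\mathbf 1\{t\in\mathcal H\}-\beta\big)\ge-\beta\alpha.$$

When $\mathcal H$ is empty, this gives $\mathbb E_\infty\sum_ta'_t\le\alpha$, and hence the first claim. In general, replacing $a'$ by $a''$ lowers the left side by at most $(1-\beta)\alpha$. This gives the second claim. ∎

**Lemma 3 (Speed).** Fix a listed bet, and let $Z^{(s)}$ be its payoff on the block starting at time $s$. Consider any sequence, indexed by $n$, of covered schedules and times $\nu\le n$. Suppose that $c\rho>1$ and that the event
$$\frac1k\sum_{s=\nu+g+1}^{\nu+m-k+1}\log Z^{(s)}\ge\rho m \tag{16}$$
has probability tending to one. Then $\mathbb P(\tau\le\nu+m)\to1$.

*Proof.* On the event (16), one of the $k$ accounts has consecutive blocks $i_1,\dots,i_2$, ending by time $\nu+m$, with $\sum_{i=i_1}^{i_2}\log Z_i\ge\rho m$. Since $i_1\le n+m$, the deposit in (13) ensures $S_{i_1}\ge n^{-1-o(1)}$.

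Call block $i$ *full* if $S_i=\alpha w$, and put $b=\sup|\log Z|$. If block $i+1$ is not full, then $S_{i+1}\ge S_iZ_i$. If it is full, then $S_{i+1}\ge S_i\ge S_iZ_ie^{-b}$. Since $S_{i_2+1}\le1$, the number of full blocks among $i_1+1,\dots,i_2+1$ is at least
$$b^{-1}(c\rho-1-o(1))\log n .$$
If also $\tau>\nu+m$, then $A_{\nu+m}<1$, so all these blocks are live.

On the other hand, (12) and (15) show that the expected number of full live blocks of an account is at most $(1+\alpha)/(\sigma_*\alpha w)$. Apply Markov's inequality to each of the $k$ accounts. The probability that (16) holds and $\tau>\nu+m$ is then $O(1/\log n)$. ∎

**Lemma 4 (Optimal Bets).**

(a) If $0<\rho<K_{\rm P}(\beta)$, some bet has $\mathbb E_Q\log Z>k\rho$.

(b) If $\xi=T$ and $0<\rho<K_{\rm L}(\beta)$, some Shewhart bet has $\mathbb E_Q\log Z>\rho$.

*Proof.* (a) Choose $k$ such that the minimum in (3) exceeds $k\rho$. Let $q^*$ attain it, and put $Z^*=L_{Q_k}/L_{q^*}$. For $q\in\mathcal N_k$, convexity and optimality give
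$$\mathbb E_Q\log\big(1+\varepsilon(L_q/L_{q^*}-1)\big)\le0.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Fatou's lemma gives $\mathbb E_qZ^*=\mathbb E_Q[L_q/L_{q^*}]\le1$.

Put $Z=\varepsilon+(1-2\varepsilon)\min\{Z^*,1/\varepsilon\}$. For a small enough $\varepsilon>0$, dominated convergence gives $\mathbb E_Q\log Z>k\rho$. Moreover,
$$\mathbb E_qZ\le1-\varepsilon\qquad\text{for all }q\in\mathcal N_k. \tag{17}$$

It remains to find weights that pay for $Z$. Take $g=0$. Let $\mathcal C\subset\mathbb R^{\Theta_k}$ consist of the vectors
$$\Big(\lambda\,\mathbb E_z\sum_t\sigma_t\big(\mathbf 1\{t\in\mathcal H\}-\beta\big)\Big)_{z\in\Theta_k},$$
as $\lambda>0$ and the weights vary, without requiring (11) or (12). This is a convex cone containing $0$.

Suppose that $\mathcal C$ misses the open convex set $\mathcal O=\{x:x_z>\mathbb E_zZ-1\text{ for all }z\}$. Then some nonzero vector $q$ satisfies $q\cdot x\le0$ on $\mathcal C$ and $q\cdot x\ge0$ on $\mathcal O$. The second property forces $q\ge0$. After normalizing $q$ to a probability vector, it also gives $\mathbb E_qZ\ge1$.

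Apply the first property, for each $t>h$, to the single weight
$$\sigma_t=\mathbf 1\{\mathbb P_q(t\in\mathcal H\mid\mathcal F_t)>\beta\}.$$
This shows that $q\in\mathcal N_k$, which contradicts (17). Hence some $\lambda$ and some weights satisfy (11).

By Jensen's inequality $\mathbb E_QZ>1$, so these weights are not almost surely zero. The finitely many laws $\mathbb P_z$ are equivalent on the observations, and (12) follows.

(b) In (14), let $\hat p$ be $\mathbb P_Q(\theta_1=1\mid X_{1-g},\dots,X_0)$, clipped to $[v+\varepsilon,1-\varepsilon]$. Let $g\to\infty$, then $\varepsilon\downarrow0$, then $y\uparrow M$. By martingale convergence and (1),
$$\mathbb E_Q\log Z\to\mathbb E_Q\log\frac{f_{\bar p\vee u}(X_0)}{f_u(X_0)}=K_{\rm L}(\beta).\qquad∎$$

**Theorem 2 (Universal Optimality).** Let $\alpha,\beta\in(0,1)$.

(a) There is a stake test $\tau_{\rm P}$, not depending on $Q$, $n$ or $c$, with the following properties. It has $\mathbb P_\infty(\tau_{\rm P}<\infty)\le\alpha$. Under every non-random schedule, it raises a wrong alarm with probability at most $1-\beta+\alpha$. For every stationary ergodic $Q$ and every $c$ with $cK_{\rm P}(\beta)>1$,
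$$\liminf_n\mathcal L_{\rm P}(\tau_{\rm P})\ge\beta-\alpha .$$

(b) If $\xi=T$, there is a stake test $\tau_{\rm L}$ with the same properties for adaptive schedules, with $K_{\rm L}$ and $\mathcal L_{\rm L}$ in place of $K_{\rm P}$ and $\mathcal L_{\rm P}$.

(c) Under Assumption A, for each stationary ergodic $Q$ and all but countably many $c>0$,
$$\lim_nV_{\rm P}(n)=\sup\{\beta\in(0,1):cK_{\rm P}(\beta)>1\},$$
where $\sup\emptyset=0$. In the basic models, the same holds for $V_{\rm L}$ and $K_{\rm L}$.

*Proof.* For fixed $(k,g)$, the quantity $\mathbb E_Q\log Z$ is an average of the coordinates of the finite vector $(\mathbb E_z\log Z)_{z\in\Theta_{k+g}}$. Choose countably many bets whose vectors are dense among the vectors of all bets with these parameters. For $\tau_{\rm P}$, list the chosen bets for all $(k,g)$. For $\tau_{\rm L}$, list only those with $k=1$. Neither list depends on $Q$, $n$ or $c$. Lemma 2 gives the two error bounds.

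Write $K$ for the relevant rate, and choose $\rho\in(1/c,K(\beta))$. By Lemma 4, some listed bet has $\mathbb E_Q\log Z>k\rho$. The sum in (16) involves only samples of the burst, so its law is the same in every scenario. By Birkhoff's theorem, (16) holds with probability tending to one. Lemma 3 then gives $\mathbb P(\tau\le\nu+m)\to1$, uniformly over scenarios. Subtracting the probability of a wrong alarm proves (a) and (b).

For (c), let $\alpha\downarrow0$ and use Theorem 1. All limit points of the value lie between
$$\sup\{\beta:cK(\beta)>1\}\quad\text{and}\quad\inf\{\beta:cK(\beta)<1\},$$
where $\inf\emptyset=1$. Since $K$ is nonincreasing, these numbers differ only if $K$ equals $1/c$ on an interval. That happens for at most countably many $c$. ∎

### D. Evaluation of the Rates

Define
$$\beta^*=\sup_{t>h}\ \operatorname{ess\,sup}\ \mathbb P_Q(t\in\mathcal H\mid\mathcal F_t).$$
Under $Q$, no rule that stops after time $h$ succeeds with probability above $\beta^*$, even if it knows $Q$ and has no deadline. Part (a) below, combined with Theorem 2, shows that this level is approached as $c\to\infty$ with an unknown law, an unknown starting time and an arbitrary non-random history.

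**Theorem 3 (The Rates).** Let $\mu=Q(\theta_1=1)$.

(a) $K_{\rm P}(\beta)>0$ if and only if $\beta<\beta^*$.

(b) Under (A3), or if $\xi=T$ and $M=\infty$, we have $K_{\rm P}(\beta)=\bar D$ for every $\beta$.

(c) If $\xi=T$, then $K_{\rm L}\le K_{\rm P}$. In that case both equal $\mu\,d(1,u)$ when $Q$ is periodic. If $T=\xi=\infty$ and $Q$ is i.i.d., both equal $d(\mu,\mu\wedge u)$.

(d) Let $T=\xi=1$, $M<\infty$ and $\operatorname{ess\,inf}\ell=0$. Let $Q$ be the Markov chain with $Q(1\mid0)=\omega$, where $u<\omega<\min\{1,u/(1-\beta)\}$. Then $K_{\rm L}(\beta)<K_{\rm P}(\beta)$. Consequently, $\limsup V_{\rm L}<\liminf V_{\rm P}$ for an interval of values of $c$.

*Proof.* (a) Since $\ell$ is not constant, the products $\prod_t\ell_t^{z_t}$ are linearly independent. So the minimum in (3) vanishes exactly when $Q_k\in\mathcal N_k$. This holds for every $k$ exactly when $\beta\ge\beta^*$.

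(b) The decoy $q_\circ$ and Jensen's inequality give $K_{\rm P}\le\sup_t\mathbb E_Q\,d(p_t,0)\le\bar D$. Under (A3), equality follows from (9) and Lemma 1.

When $\xi=T$, condition (2) is equivalent to
$$r_t:=\mathbb P_q(\theta_t=1\mid\mathcal F_{t-1})\le u\quad\text{a.s. for all }t\le k. \tag{18}$$
If $M=\infty$, this leaves only $q_\circ$, and equality follows again.

(c) If $r\le w\le p$, then $(f_p-f_w)\log(f_w/f_r)\ge0$. Integrating gives
$$d(p,r)\ge d(p,w)+d(w,r). \tag{19}$$
Pinsker's inequality gives $d(w,r)\ge\kappa(w-r)^2$ for all $w,r$, with $\kappa>0$ depending only on $F_0$ and $F_1$. By the chain rule and (18), every decoy therefore satisfies
$$\mathbb E_Q\log\frac{L_{Q_k}}{L_q}=\sum_{t\le k}\mathbb E_Q\,d(p_t,r_t)\ge\sum_{t\le k}\mathbb E_Q\big[d(p_t,p_t\wedge u)+\kappa(r_t-p_t\wedge u)^2\big]. \tag{20}$$
Dividing by $k$ and letting $k\to\infty$ gives $K_{\rm P}\ge K_{\rm L}$.

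If $Q$ is periodic, the law of large numbers along residue classes gives $\bar p=\theta_0$. Hence $K_{\rm L}=\mu\,d(1,u)$. Retaining each one of a $Q$-word independently with probability $u$ produces a decoy. By joint convexity, its divergence is at most $k\mu\,d(1,u)$.

If $Q$ is i.i.d., then $\bar p=\mu$. The i.i.d. decoy with parameter $\mu\wedge u$ attains the lower bound.

(d) Here $p_t=\psi(p_{t-1},\ell_{t-1})$, where
$$\psi(p,\ell)=\frac{\omega(1-p)}{1-p+p\ell}.$$
For any decoy, $\theta_t=1$ forces $\theta_{t-1}=0$. Bayes' rule therefore gives
$$r_t=\frac{\mathbb P_q(\theta_t=1\mid\mathcal F_{t-2})}{1-r_{t-1}+r_{t-1}\ell_{t-1}} .$$
It follows that $\mathbb E_Q(r_t-p_t\wedge u)^2\ge\mathbb E_Q\Delta(p_{t-1})$ for $t\ge2$, where
$$\Delta(p)=\min_{x\in[0,1],\ r\in[0,u]}\int\Big(\frac{x}{1-r+r\ell}-\psi(p,\ell)\wedge u\Big)^2f_p .$$
By compactness, $\Delta$ is continuous on $[0,\omega]$.

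The function $\psi(\omega,\ell)\wedge u$ equals $u$ for all small $\ell$. On that range $\ell$ is not almost surely constant, because $\ell>0$ and $\operatorname{ess\,inf}\ell=0$. For $\ell$ near $M$ the function is below $u$, because $\psi(\omega,M)<\omega(1-\beta)<u$. In contrast, every function $x/(1-r+r\ell)$ is constant or strictly decreasing. Thus $\Delta(\omega)>0$.

Small values of $\ell_{-1}$ bring $\bar p$ arbitrarily close to $\omega$, so $\mathbb E_Q\Delta(\bar p)>0$. Now (20) gives
$$K_{\rm P}(\beta)\ge K_{\rm L}(\beta)+\kappa\,\mathbb E_Q\Delta(\bar p)>K_{\rm L}(\beta).$$

Finally, let $cK_{\rm L}(\beta)<1<cK_{\rm P}(\beta)$. Since $K_{\rm L}$ is continuous, $cK_{\rm L}(\beta')<1$ for some $\beta'<\beta$. Theorems 1 and 2 give $\limsup V_{\rm L}\le\beta'<\beta\le\liminf V_{\rm P}$. ∎

Part (b) covers Gaussian mean shifts when $T<\infty$ or $\xi=T$. There the limiting success probability jumps from $0$ to $1$ at $c=1/\bar D$. Bounded likelihood ratios behave differently, as the last theorem shows in a setting with no randomness in the schedule at all.

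**Theorem 4 (Non-Random Bursts and Hindsight).** Let $T=\xi=\infty$, $M<\infty$, $\mu\in(0,1]$ and $c>0$. If $c\,d(\mu,0)>1$, let $u_c\in(0,\mu)$ solve $d(\mu,u_c)=1/c$. Otherwise put $u_c=0$. Then
$$\lim_n\ \sup_\tau\ \inf_{\nu,\theta}\ \mathbb P_\theta(\tau\le\nu+m,\ \theta_\tau=1)=\frac{u_cM}{1-u_c+u_cM}. \tag{21}$$
The infimum is over $\nu\le n$ and all non-random $\theta$ with at least $\mu m$ ones in $\{\nu+1,\dots,\nu+m\}$. The limit is unchanged if the deadline is removed and $\tau$ may be any index computed from $U$ and the entire sequence of observations.

*Proof.* By (19), $d(\mu,\cdot)$ is strictly decreasing on $[0,\mu]$, so $u_c$ is well defined.

*Lower bound, in real time.* Take $\beta$ below the right side of (21). Then $u<u_c$, so $c\,d(\mu,u)>1$. Use one Shewhart bet with a constant $\hat p$ near $\mu$ and with $y$ near $M$, chosen so that $c\int f_\mu\log Z>1$.

Since $\hat p>v$, the mean of $\log Z$ is larger under $F_1$ than under $F_0$. For every permitted $\theta$, the sum in (16) therefore has mean at least $m\int f_\mu\log Z$. Its terms are independent and bounded. Chebyshev's inequality and Lemmas 2 and 3 give a success probability of at least $\beta-\alpha-o(1)$, uniformly in $\nu$ and $\theta$.

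*Upper bound, in hindsight.* Take $\beta$ slightly above the right side of (21), so that $u_c<u<\mu$ and $c\,d(\mu,u)<1$. Choose $\mu'>\mu$ with $c\,d(\mu',u)<1$; if $\mu=1$, take $\mu'=1$.

Let $B$ be the i.i.d. schedule with parameter $u$. Let $B_j$ raise the parameter to $\mu'$ on the window $W_j$ from the proof of Theorem 1. Under $B_j$, the schedule is permitted with probability tending to one.

Given an index $\hat t$, choose $j$ with $\mathbb P_B(\hat t\in W_j)\le1/J$. The change of measure in (7) and the law of large numbers give $\mathbb P_{B_j}(\hat t\in W_j)\to0$, uniformly in $\hat t$. For $t\notin W_j$, the posterior probability under $B_j$ that $\theta_t=1$, given all observations, is $\pi(u,\ell_t)\le\beta$. Hence the success probability under $B_j$ is at most $\beta+o(1)$. The same bound then holds for some permitted non-random schedule. ∎

## IV. Numerical Results

Take binary observations with $F_0=\mathrm{Bernoulli}(1/4)$ and $F_1=\mathrm{Bernoulli}(3/4)$, so that $M=3$. The table gives the constant $c=1/d(\mu,u)$ at which the limit (21) equals $\beta$. The entries are evaluations of this formula. The first column is the threshold for distinguishing the burst from a clean background.

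| $\beta$ | $0^+$ | $0.5$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $\mu=1$ | 1.82 | 3.44 | 7.64 | 28.3 | 1778 |
| $\mu=1/2$ | 6.95 | 31.0 | $\infty$ | $\infty$ | $\infty$ |

Even when every sample of the burst is changed, confidence $0.99$ needs a burst almost a thousand times longer than the detection threshold. In this example $c\sim1/(6(1-\beta)^2)$ as $\beta\uparrow1$. For $\mu=1/2$, the limiting confidence stays below $0.75$ for every $c$.

Bounded likelihood ratios also arise in spectrum access. Suppose that the received energy is exponential, with mean $1+\mathsf{snr}$ in a busy slot and mean $1$ in a vacant one. Then $M=1+\mathsf{snr}$ and $\operatorname{ess\,inf}\ell=0$. This pair of laws meets the conditions on $\ell$ in both Theorem 3(d) and Theorem 4.

## V. Conclusion

Under Assumption A, the maximin probability of stopping at one of many transient changes is governed by the divergence rate from the burst to the decoys. A rule that releases its stopping probability in proportion to a stake attains this rate without knowing the burst law. It also bounds the probability of a wrong alarm under every non-random schedule. In the basic models, adaptive histories lead to the one-step rate (4), which can be strictly smaller.

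The optimality statements are first-order asymptotics, and the general list of bets is obtained non-constructively. The upper bound may use transients shorter than $T$. For $T>1$ it therefore does not settle the variant in [1] in which every transient lasts exactly $T$ samples, although Lemma 2 applies to that variant. The sharp rate for adaptive histories outside the basic models is also not determined here.
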